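\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\title{Selection for Restraint in a Host--Consumer Ecosystem\\
with Mostly One-Dimensional Dispersal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a well-mixed ecosystem, a consumer strain that transmits faster at
no cost displaces a slower one. Lattice simulations have long
indicated that spatial structure can reverse this outcome. We prove
such a reversal for a continuous-time model on $\Z^d$. Hosts and
consumers share one dispersal kernel: most offspring land within a
large fixed range along one axis, and the rest land anywhere in a
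finite cube. Two consumer strains differ only in transmissibility.
Suppose that the slower strain is viable in mean field, that the
faster is sufficiently fast, and that dispersal into the cube is
sufficiently rare. Then an independent sprinkling of hosts and slow
consumers, however sparse, drives the density of the fast strain to
zero. Mutation at a small rate $\mu$ sustains the fast strain only at
density $O(\mu)$. The parameters can be chosen so that each strain on
its own coexists with the hosts forever. The nearest-neighbor square
lattice is not covered.
\end{abstract}

\emph{Section~\ref{sec:model} defines the model and sets up the tools.
Section~\ref{sec:results} states the theorems and proves them, working
upward from the smallest scale. The literature is reviewed afterwards,
in Section~\ref{sec:discussion}, where we separate what is new from
what is borrowed.}

\section{Introduction}

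In 1968, Garrett Hardin summed up the logic of a shared resource in
one line~\cite{hardin}:
\begin{quotation}
\noindent Freedom in a commons brings ruin to all.
\end{quotation}
A population of hosts is a commons for the predators or pathogens that
live on it. A consumer that holds back leaves more for its rivals, and
so natural selection appears to have no way of rewarding restraint.

Simulations of spatial ecosystems say otherwise. When hosts and
consumers live on a lattice, transmissibility evolves to a moderate
value, even though nothing in the rules penalizes a higher
one~\cite{rand,haraguchi,rauch}. Chapter~3 of Stacey's
thesis~\cite{stacey}, which builds on~\cite{sgb}, isolates the effect.
There, a voracious strain that can live on a lattice full of hosts
fails to invade a lattice inhabited by a more prudent strain. Stacey's
explanation is that the residents cut the host population into
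patches, and that the invader starves once it has eaten the patch in
which it began.

That explanation rests on finite simulations, and finite lattices can
mislead. In a closely related model, the extinction of overly
transmissible parasites appears to be an artifact of system
size~\cite{hkm}. We therefore ask whether, on an infinite homogeneous
lattice, a strain that is viable alone can be eliminated by a
competitor whose only distinction is that it reproduces more slowly.

We prove that it can, when dispersal is mostly along one axis and the
two transmissibilities are far apart. The proof follows the proposed
mechanism. The prudent strain keeps opening gaps in the host
population. A voracious lineage has to wait at these gaps, and it
cannot wait for long, because it has left no hosts behind it.

\section{Model and Methods}
\label{sec:model}

\subsection{The Ecosystem}

Each site of $\Z^d$ is empty ($0$), holds a host ($H$), or holds a
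consumer of strain $1$ or $2$. We write $\xi_t(z)$ for the state of
site $z$ at time $t$. A \emph{row} is a line parallel to the first
axis. The dispersal kernel is
\begin{equation}
p(z,z')=\frac{\one\{z,z'\text{ in one row},\ 0<|z-z'|\le R\}}{2R}
 +\eta\,\frac{\one\{\|z-z'\|_\infty\le M\}}{(2M+1)^d},
\label{eq:kernel}
\end{equation}
with integers $R,M\ge1$ and $\eta\ge0$. Put
$f_a(z)=\sum_{z'}p(z,z')\one\{\xi(z')=a\}$. The transitions at $z$ and
their rates are
\[
0\to H:\ gf_H(z),\qquad H\to i:\ \tau_if_i(z),\qquad
i\to0:\ 1,\qquad 1\leftrightarrow2:\ \mu .
\]
Here $g$ is the host growth rate, $\tau_1<\tau_2$ are the
\emph{transmissibilities}, and $\mu\ge0$ is the mutation rate. As
in~\cite{stacey}, hosts die only by being consumed.

With $\mu=0$, the mean-field equations for the consumer densities are
$\dot c_i=((1+\eta)\tau_ih-1)c_i$, where $h$ is the host density.
Therefore,
\begin{equation}
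\frac{d}{dt}\left(\frac{\log c_1}{\tau_1}-\frac{\log c_2}{\tau_2}\right)
=\frac1{\tau_2}-\frac1{\tau_1}<0 .
\label{eq:meanfield}
\end{equation}
Because $c_2\le1$, mean-field theory predicts that strain 1 vanishes
whenever strain 2 is present.

Our initial conditions are made as follows. Take any background
configuration, deterministic or random, and a number
$\rho\in(0,\frac12]$. Independently at each site, overwrite the
background with $H$ with probability $\rho$, and with $i$ with
probability $\rho$. We call the result \emph{sprinkled with
strain~$i$}. Every translation-invariant product measure that gives
positive weight to $H$ and $i$ is of this form.

\subsection{Open Boundaries}

We build the process from independent Poisson \emph{marks}. Each
ordered pair of sites carries host arrows at rate $gp$ and strain-$i$
arrows at rate $\tau_ip$. An arrow causes a birth at its head if the
states at its two ends permit. Each site carries death marks at rate
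$1$ and mutation marks at rate $\mu$, which affect only consumers.
Arrows due to the second term of Eq.~\eqref{eq:kernel} are
\emph{distant}. Distant arrows and mutation marks are \emph{rare}, and
all other marks are \emph{ordinary}. The location of an arrow is that
of its head.

The process is not monotone, so there is no obvious worst boundary
condition. We allow all of them. A \emph{system} on a finite set
$\Lambda$ is a process driven by the marks located in $\Lambda$, in
which the states outside $\Lambda$ follow an arbitrary predictable
process, for some filtration in which the marks are Poisson. In a
\emph{row system}, $\Lambda$ is an interval of one row and only
ordinary marks are used. Restricting a system to a subset gives a
system. So does restarting it at a fixed time, conditionally on its
past.

\begin{lemma}\label{lem:product}
Let disjoint finite sets $\Lambda_1,\dots,\Lambda_r$ carry systems, or
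row systems, for a common filtration and a time $T$. Let the event
$E_j$ be determined by the initial and final states of $\Lambda_j$ and
by the set of its sites that strain 2 visits. Suppose that
$\PP(E_j)\le\epsilon$ in every system of the same kind on $\Lambda_j$.
Then, given the initial state, $(\one_{E_j})_j$ is stochastically
dominated by independent Bernoulli$(\epsilon)$ variables.
\end{lemma}

\begin{proof}
Let $\sigma$ record the state of $\Lambda_j$ and the sites visited so
far. Let $\mathcal L_b$ be its generator when the finitely many
relevant outside sites are in state $b$. Solve the Lipschitz
differential equation
\[
\partial_tV_j+\max_b\mathcal L_bV_j=0,\qquad V_j(T,\cdot)=\one_{E_j}.
\]
If the outside state is always a maximizer for $(t,\sigma_{t-})$, then
$V_j(t,\sigma_t)$ is a martingale. Hence $0\le V_j\le1$, and
$V_j(0,\sigma_0)\le\epsilon$ by hypothesis.

Let $\Phi$ be increasing on $\{0,1\}^r$, and extend it multilinearly
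to $[0,1]^r$. Each mark changes only one $\Lambda_j$. In the given
systems, the drift of $\Phi(V_1,\dots,V_r)$ is therefore
\[
\sum_j\partial_j\Phi\cdot(\partial_tV_j+\mathcal L_{b_j(t)}V_j)\le0 .
\]
It follows that
$\EE\,\Phi(\one_{E_1},\dots,\one_{E_r})\le\Phi(\epsilon,\dots,\epsilon)$.
\end{proof}

\subsection{Directed Percolation}

Lay equal regions side by side, indexed by $\Z$, and divide time into
equal intervals, indexed by the \emph{level} $n\ge0$. For $i+n$ even,
the \emph{brick} $(i,n)$ consists of regions $i-1$ and $i$ during
interval $n$. Bricks on one level are disjoint, and $(i,n)$ shares one
region with each of $(i\pm1,n+1)$. A \emph{path} moves by these steps.
We will call a brick \emph{closed} when something goes wrong in it,
and a path \emph{open} when none of its bricks is closed.
Lemma~\ref{lem:product}, applied level by level, lets us dominate the
closed bricks by an independent set of bricks.

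We use two standard estimates~\cite[\S\S10--11]{durrett84}. There are
$\epsilon_0,\theta,\beta>0$ and $C<\infty$ such that the following
hold when bricks are closed independently with probability at most
$\epsilon_0$.
\begin{itemize}
\item[(P1)] A set $A$ of bricks on one level starts no infinite open
path with probability at most $Ce^{-\beta|A|}$. A single brick starts
one with probability at least $\theta$.
\item[(P2)] With probability at least $1-Ce^{-\beta n}$, an open path
leads from $\{i\le0\}$ on level $0$ to $\{i\ge0.9n\}$ on level $n$.
\end{itemize}
Both remain true after reflecting space or time. The values of $C$ and
$\beta$ may change from line to line.

Two paths that exchange order must share a brick. So, by (P2), outside
an event of probability $Ce^{-\beta n}$, a brick $(x,0)$ that is
joined to level $n$ is joined there to positions beyond both $x+0.9n$
and $x-0.9n$. We then say that it \emph{spreads}. Any path from level
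$0$ that ends between these two paths meets one of them. Together with
(P1), this gives the following.
\begin{itemize}
\item[(P3)] Let $A$ lie on level $0$ and $B$ on level $n$, with
$|x-y|\le0.9n$ for all $x\in A$, $y\in B$. The probability that an
open path reaches $B$ from level $0$, but none does from $A$, is at
most $Ce^{-\beta|A|}$.
\end{itemize}
Finally, let each brick on level $0$ be a \emph{seed} independently
with probability $\rho'>0$. Call a brick \emph{wet} if it lies on an
open path from a seed. Apply (P3) to the seeds within $n/4$ of a point
of $B$.
\begin{itemize}
\item[(P4)] If $B$ lies on level $n$ and has diameter at most $n/2$,
the probability that it is reached from level $0$ but contains no wet
brick is at most $C'e^{-\beta'n}$. Primed constants depend on $\rho'$.
\end{itemize}

\section{Results}
\label{sec:results}

\subsection{Competition Between the Strains}

\begin{theorem}[The prudent strain wins]\label{thm:main}
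Let $d\ge1$, $g>0$ and $\tau_1>1$. For every sufficiently large $R$,
there are positive constants $\tau_*,\kappa_*,K,\gamma,p_*$ with the
following property. Suppose that
\[
\tau_2\ge\tau_*,\qquad \eta\tau_2\le\kappa_*,\qquad \mu\le\kappa_*,
\qquad M\ge1,
\]
and that the initial state is sprinkled with strain 1 at some density
$\rho>0$. Then, for a constant $C_\rho$ and all $z$ and $t$,
\begin{equation}
\boxed{\ \PP(\xi_t(z)=2)\le K\mu+C_\rho\,e^{-\gamma\sqrt t}.\ }
\label{eq:main}
\end{equation}
If the background is translation invariant, then also
\[
\liminf_{t\to\infty}\PP(\xi_t(z)=1)\ge p_*,\qquad
\liminf_{t\to\infty}\PP(\xi_t(z)=H)>0 .
\]
\end{theorem}

This would say less about competition if strain 2 were doomed in any
case. The next theorem shows that it need not be.

\begin{theorem}[The voracious strain is viable alone]\label{thm:viable}
Let $d,R\ge1$, $g>0$ and $\mu=0$. Suppose that $\kappa=\eta\tau_2>0$
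and $\tau_2\ge2R\lceil8\cdot4^d/\kappa\rceil^2$. If $M$ is
sufficiently large, then from any translation-invariant background
without strain 1, sprinkled with strain 2,
\[
\liminf_{t\to\infty}\PP(\xi_t(z)=2)>0,\qquad
\liminf_{t\to\infty}\PP(\xi_t(z)=H)>0 .
\]
\end{theorem}

The hypotheses are compatible. Fix $R$ as in Theorem~\ref{thm:main}
and put $\mu=0$. Take $\tau_2$ large, set $\eta=\kappa_*/\tau_2$, and
then take $M$ large. For these parameters, \emph{each strain alone
coexists with the hosts, and together the slower eliminates the
faster.} This is the opposite of Eq.~\eqref{eq:meanfield}.

We also obtain a version of the invasion experiment in~\cite{stacey}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $\mu=0$ and start
without strain 2. At a fixed time, put strain 2 on a fixed finite set
of sites. Then strain 2 dies out almost surely.
\end{corollary}

\subsection{One Strain Alone}

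We begin with a coexistence estimate that serves for both strains. It
concerns \emph{plots}, which are made of \emph{cells} of $n$ sites
each. There are two settings.
\begin{itemize}
\item[(A)] Row systems with no strain 2, inside or outside, as
$R\to\infty$. Choose $q\ge2$ and an odd $k_1\ge2q+5$ so that the
$k_1\times k_1$ matrix $\one\{|i-j|<q\}$ has largest eigenvalue
$\lambda>2q/\tau_1$. This is possible because $\tau_1>1$ and
$\lambda\to2q-1$ as $k_1\to\infty$. A cell is an interval of
$\lfloor R/q\rfloor$ sites, and a plot is $k_1$ consecutive cells.
\item[(B)] Systems with no strain 1, with the parameters of
Theorem~\ref{thm:viable}, as $M\to\infty$. Put
$k_2=\lceil8\cdot4^d/\kappa\rceil$. A cell is a cube of side
$k_2\lfloor M/(2k_2)\rfloor$, and a plot is a cube of $7^d$ cells.
Note that $n/(2M+1)^d\to4^{-d}$.
\end{itemize}
In both settings, for large $R$ or $M$, every site that can send an
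arrow into the middle cell $o$ of a plot belongs to that plot. Let
$h_j$ and $c_j$ be the fractions of cell $j$ that hold hosts and
consumers. Let $\bar h$ and $\bar c$ be their sums over a plot, and
put $\phi=\min(\bar h,\bar c)$.

\begin{lemma}\label{lem:stock}
In each setting there are $\delta\in(0,1)$ and $t_1>0$, independent of
the diverging parameter, with the following property. Call a plot
\emph{stocked} if $\phi\ge\delta$. Uniformly over systems on two
adjacent plots, one of which is stocked at time $0$, the probability
that both are stocked at time $t_1$ tends to $1$.
\end{lemma}

\begin{proof}
\emph{Step 1: rate inequalities.} Every observable used below is
bounded, and jumps by $O(1/n)$ at a total rate $O(n)$. Its martingale
part therefore vanishes in the limit. Any sequence of systems is
tight, and its limit trajectories are Lipschitz with a fixed constant.
They satisfy, at almost every time, the inequalities that the drifts
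satisfy up to $o(1)$.

Write $i\sim j$ if two cells touch or coincide. Every pair of sites in
such cells interacts at a rate of order at least $1/n$. So, for some
$\alpha>0$ and $\bar\tau<\infty$, and with $u_j=h_j+c_j$,
\begin{align}
\alpha h_j\textstyle\sum_{i\sim j}c_i-c_j\ \le\ \dot c_j
 &\le\bar\tau h_j-c_j,\label{eq:c}\\
\dot h_j&\ge\alpha(1-u_j)\textstyle\sum_{i\sim j}h_i-\bar\tau h_j,
 \label{eq:h}\\
\dot u_j&\ge\alpha(1-u_j)\textstyle\sum_{i\sim j}h_i-c_j .\label{eq:u}
\end{align}
We claim that each plot also has observables $F$ and $G$ such that,
for some $\delta_0\in(0,1)$ and possibly a smaller $\alpha$,
\begin{align}
0\le F\le h_o,&\qquad \dot F\ge\alpha h_o
 \quad\text{while }\bar h+\bar c<\delta_0,\label{eq:F}\\
G\ge\alpha c_o,&\qquad \dot G\ge\alpha G
 \quad\text{while }\min\nolimits_jh_j>1-\delta_0 .\label{eq:G}
\end{align}
These say that hosts can invade an empty plot and that consumers can
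invade a full one.

\emph{Step 2: the claim in setting (A).} Take $F=h_o$. It works
because $\dot h_o\ge\frac g{2q}(1-u_o)h_o-\tau_1\bar c\,h_o$. For $G$,
weight the $c_j$ by the positive eigenvector belonging to $\lambda$.
Then $\dot G\ge(\tau_1(1-\delta_0)\lambda/(2q)-1)G$ when all $h_j$
exceed $1-\delta_0$.

\emph{Step 3: the claim in setting (B).} To define $G$, cut the rows
of cell $o$ into segments of $k_2$ sites. A host is \emph{exposed} if
it is linked to a consumer within its segment by a chain of hosts with
steps at most $R$. Give weight $1$ to each consumer and $\frac12$ to
each exposed host, and let $nG$ be the total weight. Then
$c_o\le G\le k_2c_o$.

No birth lowers the weight. A death costs $1$, plus at most $k_2/2$ if
the segment has an exposed host. These extra costs accrue at rate at
most $k_2^2/2$ in such a segment. The same segment gains $\frac12$
from an infection at rate at least $\tau_2/(2R)$, which compensates
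because $\tau_2\ge2Rk_2^2$. Finally, a distant infection of a segment
full of hosts gains at least $k_2/2$. If $\delta_0\le1/(2k_2)$, full
segments cover half the cell, and so
\[
\dot G\ge\Bigl(\frac12\,\kappa\,4^{-d}\,\frac{k_2}2-1\Bigr)c_o
 \ge c_o\ge G/k_2 .
\]

To define $F$, fix $k\ge20R$ and consider all \emph{windows} $S$ of
$k$ consecutive sites in a row of cell $o$. If $S$ contains hosts and
no consumers, let $r$ be the least distance from one of these hosts to
the rest of the row, and put $f(S)=(r-R)_+/k$. Otherwise put $f(S)=0$.
Let $F=(kn)^{-1}\sum_Sf(S)$, so that $0\le F\le h_o$. Ordinary
infections and deaths never lower $F$. Suppose that
$\bar h+\bar c<\delta_0$. Sites near the faces of the cell contribute
$o(1)$ to the drift, and the remaining losses are as follows.
\begin{itemize}
\item An ordinary host birth lowers $f$ by at most $R/k$ in at most
$k$ windows that contain the parent, and by at most $1$ in at most $R$
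others. The loss rate is at most $(2gR/k)h_o$.
\item Distant infections give a loss rate of at most
$\kappa\delta_0h_o$.
\item At most $knh_o$ windows have $f>0$, and each receives distant
host births at rate at most $k\eta g\delta_0$. The loss rate is at
most $k\eta g\delta_0h_o$.
\end{itemize}
On the other hand, a distant host birth with nothing else within $k$
sites in its row raises $\sum_Sf(S)$ by at least $k/4-R\ge k/5$. For
small $\delta_0$, half the sites qualify. The gain rate is thus at
least $\eta g4^{-d}h_o/10$. Taking $k$ large and then $\delta_0$ small
proves Eq.~\eqref{eq:F}.

\emph{Step 4: recovery from rarity.} Consider all bounded trajectories
on $[0,\infty)$, with our bounds and Lipschitz constant, that obey
Eqs.~\eqref{eq:c}--\eqref{eq:G}. They form a shift-invariant set,
compact under locally uniform convergence. Suppose that $\phi(0)>0$ in
one of the two plots. A positive $h_i$ or $c_i$ stays positive. If
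$h_i>0$ and $j\sim i$, then $h_j$ cannot vanish on an interval, since
Eq.~\eqref{eq:h} would force $c_j=1$ there, contrary to
Eq.~\eqref{eq:c}. Hence all the $h_j$, and then all the $c_j$, are
positive for $t>0$.

We show that for a small fixed $\delta_2$, each plot has
$\phi>\delta_2$ at arbitrarily late times. Suppose not. Then
$d\bar c/dt\le\bar\tau\delta_2-\bar c$ at late times when
$\bar c>\delta_2$, so eventually
$\bar c\le\delta_1:=(\bar\tau+2)\delta_2$. Take $\delta_1<\delta_0/2$.
If $\bar h$ stayed below $\delta_0/2$ from then on, $F$ would grow
exponentially by Eq.~\eqref{eq:F}. So some $u_i$ reaches $u_*$, defined
as $\delta_0/2$ divided by the number of cells in a plot. By
Eq.~\eqref{eq:u}, for $j\sim i$ in this plot,
\[
\dot u_j\ge\alpha(1-u_j)u_i-(\alpha+1)\delta_1 .
\]
Choose $\delta_2$ so that also
$(\alpha+1)\delta_1<\alpha u_*\delta_0/2$. The case $j=i$ shows that
$u_i$ never falls below $u_*$. Then $u_j>1-\delta_0/2$ eventually for
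each $j\sim i$, and by iteration for every cell of the plot. Thus
$\min_jh_j>1-\delta_0$ at all late times. Now Eq.~\eqref{eq:G} makes
$G$ unbounded, which is a contradiction.

\emph{Step 5: uniformity.} Fix one of the plots, and consider the
trajectories on which it has $\phi(0)\ge\delta_2$. By Step 4 and
compactness, there is a $t'$ such that each has $\phi(t)>\delta_2$ for
some $t\in[1,t']$. By positivity and compactness, all of them have
$\phi\ge2\delta$ on $[0,t']$, for some $\delta>0$. Iterating, we see
that $\phi\ge2\delta$ forever once $\phi$ has reached $\delta_2$. Use
one $\delta\in(0,1)$ for both plots.

By compactness again, there is a $t_1$ such that, if either plot
starts with $\phi\ge\delta$, each plot reaches $\phi>\delta_2$ by time
$t_1$. So every limit trajectory has $\phi(t_1)\ge2\delta$ in both
plots. A sequence of systems violating the lemma would contradict
this.
\end{proof}

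\begin{proof}[Proof of Theorem~\ref{thm:viable}]
Lay plots along the first axis and form bricks of duration $t_1$.
Close a brick if it starts with a stocked plot and does not end with
two. For large $M$, Lemmas~\ref{lem:product} and~\ref{lem:stock}
dominate the closed bricks by an independent set of density
$\epsilon_0$. Let the seeds be the bricks in which the sprinkling
writes one fixed stocked pattern. By (P1) and (P4), a brick on a high
level is wet with probability at least $\theta/2$, and it then ends
with stocked plots. Translation invariance gives lower bounds on both
densities at multiples of $t_1$. They extend to the times in between,
because individuals are removed at bounded rates.
\end{proof}

\subsection{Patch Formation}

We turn to Theorem~\ref{thm:main}. Use the plots of setting (A), and
fix $R$ so large that the failure probability in
Lemma~\ref{lem:stock} is at most $\epsilon_0$ and a plot has more than
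$2R$ sites. From now on, ``stocked'' refers to hosts and strain 1.
Constants may depend on $g$, $\tau_1$ and $R$, but not on $\tau_2$,
$\eta$, $\mu$ or $M$.

Let $m$ be a large integer and $L=m^6$. We work on three scales:
\begin{center}
\begin{tabular}{ll}
\hline
Length & Time\\
\hline
plot & \emph{step} $=t_1$\\
\emph{stretch} $=m^3$ plots & \emph{round} $=4m^3$ steps\\
\emph{field} $=100L$ stretches & \emph{era} $=200L$ rounds\\
\hline
\end{tabular}
\end{center}
A \emph{gap} is a run of $R$ sites without hosts, and a \emph{wall} is
a gap that lasts throughout a given time interval. In a row system,
strain 2 cannot pass a wall, since it can neither be born in it nor
reach across it. A stretch is \emph{settled} if it has no strain 2, at
least $m$ stocked plots, and at least $m$ plots that contain a gap. An
interval of stretches is settled if each of them is.

\begin{lemma}\label{lem:round}
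Let $I$ be a settled interval of at most $m^7$ stretches, and let
$I^+$ be $I$ extended by six stretches at each end. For large $m$, in
any row system containing $I^+$ and for any $\tau_2$, the following
hold for the next round with probability at least $1-e^{-\beta m}$.
\begin{enumerate}
\item[(a)] If strain 2 is never in $I^+$, then $I$ extended by one
stretch at each end is settled at the end of the round.
\item[(b)] In any case, $I$ shortened by $m^5$ stretches at each end
is free of strain 2 throughout the round, and is settled at its end.
\end{enumerate}
\end{lemma}

\begin{proof}
Form bricks from plots and steps. Close a brick if it starts with a
stocked plot, never contains strain 2, and does not end with two
stocked plots. Until strain 2 enters a brick, we may treat strain-2
sites outside it as empty. So Lemmas~\ref{lem:product}
and~\ref{lem:stock} apply.

For each stretch $Q$ of $I$, use (P1) and (P3), taking for $A$ the
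bricks that contain the stocked plots of $Q$. For $B$, take the bricks
on either of the last two levels that lie in a given run of $m$ plots
in $Q$ or an adjacent stretch. With probability $1-e^{-\beta m}$, all
these open paths exist. Each stays within five stretches of its $Q$.
Consequently:
\begin{itemize}
\item[($*$)] As long as strain 2 has not come within five stretches of
$Q$, there is a stocked plot within that distance at the start of each
step. If it never does, then $Q$ and its neighbors each have at least
$m^2$ stocked plots at both the start and the end of the last step.
\end{itemize}

A plot that is stocked at the start of a step contains a strain-1
consumer $x$, and also the $R$ sites on one side of $x$. Suppose that
during this step $x$ has no death mark and sends a strain-1 arrow to
each of those sites. Suppose also that no host arrow enters them in
this step or the next. Then they form a wall for the next step. This
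event has a fixed positive probability, independently for different
plots. Likewise, each initial gap is a wall for the first step with a
fixed positive probability. By a union bound, the following hold with
probability $1-e^{-\beta m}$.
\begin{itemize}
\item[(i)] Each stretch of $I$ contains a wall for the first step.
\item[(ii)] Any $11m$ consecutive stretches of $I$ that have $m$
stocked plots at the start of a step contain a wall for the next step.
\item[(iii)] Any stretch of $I^+$ that has $m^2$ stocked plots at the
start of the last step has $m$ plots with gaps at its end.
\end{itemize}
Part (a) follows from ($*$) and (iii).

For (b), let $I_s$ be $I$ shortened by $11ms$ stretches at each end.
We claim that $I_s$ is free of strain 2 during the first $s$ steps.
For $s=1$, this follows from (i). Assume it for $s$, and split the
outermost $11m$ stretches at each end of $I_s$ into $m$ groups of
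eleven. Applying ($*$) to the middle stretch of each group, we find a
stocked plot in each group at the start of step $s$. By (ii), there
are walls at both ends of $I_s$ for step $s+1$, which proves the claim
for $s+1$. Over the round we lose $44m^4\le m^5-5$ stretches at each
end. Now ($*$) and (iii) give (b).
\end{proof}

\subsection{Local Exhaustion of Hosts}

Lemma~\ref{lem:round} lets strain 2 take far more ground in a round
than strain 1 can regain. The balance is restored by the fact that
strain 2 is seldom present.

Let $\Lambda$ consist of two adjacent fields. Measured in stretches,
$\Lambda=[-100L,100L]$, and we put $J=[-90L,90L]$. Let $N$ be the
number of sites in $\Lambda$ and $T$ the duration of an era. Both are
constant multiples of $m^9$.

\begin{lemma}\label{lem:visits}
There is a constant $C_1$ with the following property. Given
$\epsilon>0$, let $m$ be sufficiently large, and then let $\tau_2$ be
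sufficiently large. In every row system on $\Lambda$, from every
initial state, with probability at least $1-\epsilon$, strain 2 is
present in $J$ during at most $C_1$ rounds of an era.
\end{lemma}

\begin{proof}
\emph{Step 1: separation of timescales.} Call the state \emph{calm} if
no host in $\Lambda$ is within distance $R$ of a strain-2 consumer in
$\Lambda$. When it is not calm, strain-2 births occur at rate at least
$\tau_2/(2R)$. Each such birth uses up a host, so their expected
number by time $T+1$ is at most $N(1+g(T+1))$. The expected time spent
in states that are not calm is therefore at most
\[
2RN\bigl(1+g(T+1)\bigr)/\tau_2 .
\]
Call all marks other than strain-2 arrows \emph{slow}. Their total
rate is $N(1+g+\tau_1)$. Let $\sigma$ be the first time at which a
slow mark finds the state not calm, or the total time spent not calm
reaches $1$. For fixed $m$ we have $\PP(\sigma\le T+1)\to0$ as
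$\tau_2\to\infty$, uniformly over systems.

Before $\sigma$, the history is a sequence of \emph{moves}, each
ending in a calm state. A move consists of at most one slow mark,
followed by strain-2 births only.

\emph{Step 2: hosts cannot cross a family.} A \emph{founder} is a
strain-2 consumer that is present initially, or whose parent is
outside $\Lambda$. Its \emph{family} consists of itself and its
descendants through births inside $\Lambda$.

Suppose that at the end of a move, a host at $y$ lies to the right of
a living member of a family. Trace that member's ancestry back to a
member $x$ that was present at the start of the move, or to the
founder if the family arose during the move. All these ancestors are
still alive, since a death can occur only at the start of a move. None
is within $R$ of $y$, since the state is calm. The steps between them
are at most $R$, so $x<y-R$. Hence the host, or its parent if it was
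born in this move, also lay to the right of $x$. The same holds with
left and right exchanged.

Now follow the ancestry of a host backwards, until it leaves $\Lambda$
or reaches the move in which the family was founded. We obtain two
facts about calm times before $\sigma$.
\begin{itemize}
\item[(F1)] No host lies between two members of one family.
\item[(F2)] A host to the right of a member descends from a site to
the right of the founder, by a possibly empty chain of host arrows
that are later than the founding.
\end{itemize}
For (F1), note that neither a site outside $\Lambda$ nor any site at
the founding can have members on both sides.

\emph{Step 3: families are short-lived.} Put $a=10gR$. The probability
that a time-ordered chain of $k$ host arrows ends at a given site
within a given time span $t$ is at most
\begin{equation}
(gt)^k/k!\le(egt/k)^k .
\label{eq:chain}
\end{equation}
At a calm stopping time before $\sigma$, let $Y$ be the maximal
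host-free interval of $\Lambda$ that contains a given family. It
exists by (F1), and it contains every site of $\Lambda$ within $R$ of
a member. For $z\in Y$, let $j(z)$ be the distance from $z$ to the
complement of $Y$. Put $s_j=1+j/a$, and consider two events, with time
measured from the stopping time:
\begin{itemize}
\item each $z\in Y$ has a death mark by time $\min(s_{j(z)},\log N)$;
\item for each $z\in Y$, no chain of host arrows from outside $Y$
reaches $z$ by time $s_{j(z)+R}$.
\end{itemize}
If both occur, each member dies before a host appears in $\Lambda$
within its reach. The family is then extinct within time $\log N$.

The first event has probability at least
$(1-1/N)^N\prod_{j\ge1}(1-e^{-s_j})^2$, which is bounded below. For
the second, a chain reaching $z$ needs at least $j(z)/R$ arrows. By
Eq.~\eqref{eq:chain}, there is a constant $j_0$ such that the
requirement holds for all $z$ with $j(z)>j_0$ with probability at
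least $\frac12$. At the remaining sites, which number at most $2j_0$,
forbid all incoming host arrows until time $s_{j_0+R}$. These two
requirements are decreasing in the host arrows, so they are positively
correlated by Harris's inequality~\cite{lastpenrose}. Death marks are
independent of host arrows. Hence both events occur with probability
at least a constant $p_1>0$, independent of $m$ and $\tau_2$.

Make such an attempt at the first calm time of the family's life. If
the family is still alive after time $\log N$, try again at the next
calm time, and so on. The waits for calm total less than $1$. So a
family reaches age $m$ before $\sigma$ with probability at most
$(1-p_1)^{\lfloor(m-1)/\log N\rfloor}$. The expected number of
families is at most $N(2+g(T+1))$, a polynomial in $m$. With
probability tending to $1$ as $m\to\infty$, no family reaches age $m$
before $\min(\sigma,T+1)$.

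\emph{Step 4: one incursion blocks the next.} On each side of $J$ lies
a buffer of $\ell=N/20$ sites. Divide $[0,T]$ into a bounded number of
periods, each of length at most $\ell/(8a)$. Extend each period by $m$
into the past and by $1$ into the future, so that its length is at
most $\ell/(4a)$. By Eq.~\eqref{eq:chain}, the probability that a
chain of host arrows travels a distance $\ell/4$ within an extended
period is at most $CN(e/10)^{\ell/(4R)}$. Assume that none does, that
$\sigma>T+1$, and that no family reaches age $m$.

Fix a period. Let $s$ be its first time, if any, at which $J$ contains
a member of a family founded from beyond the right end of $\Lambda$.
Let $s'\in[s,s+1]$ be the first calm time from $s$ on. That member is
still alive at $s'$. Every host to its left is in $J$ or to the left
of $J$. By (F2), every host to its right descends from a site within
$R$ of the right end, by a chain that starts after $s-m$.

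From $s'$ to the end of the period, every host in the right buffer is
therefore within $\ell/4$ of $J$, or within $\ell/4+R$ of the right
end. The middle of the buffer contains a wall for this time. Families
founded on the right after $s'$ cannot pass it, and those founded by
$s'$ are gone by $s'+m$. So families from the right occupy $J$ only
during one time interval of length at most $m+1$ in each period.

The same holds on the left, and the initial families are gone by time
$m$. Each of these boundedly many intervals meets at most two rounds.
\end{proof}

Call a field \emph{secure} if the $L$ stretches on each side of its
midpoint are settled.

\begin{lemma}\label{lem:era}
There are $m$ and $\tau_*\ge\max(g,\tau_1)$ such that, for all
$\tau_2\ge\tau_*$, the following hold with probability at least
$1-\epsilon_0/2$ in every row system on $\Lambda$ that starts with a
secure field.
\begin{enumerate}
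\item[(a)] During the era, strain 2 never comes within $R$ of the
midpoint of a field that was initially secure.
\item[(b)] At the end of the era, both fields are secure and there is
no strain 2 between their midpoints.
\end{enumerate}
\end{lemma}

\begin{proof}
Follow the settled interval of each initially secure field, applying
Lemma~\ref{lem:round} in every round and discarding any part outside
$[-80L,80L]$. The total error probability is at most
$400Le^{-\beta m}$. In a round with no strain 2 in $J$, each end
advances by one stretch unless it is already at $\pm80L$. On the event
in Lemma~\ref{lem:visits}, each end retreats by at most $C_1m^5<L/2$
stretches in total. This gives (a). After $200L$ rounds, the interval
contains $[-70L,70L]$, which gives (b).
\end{proof}

\subsection{Distant Dispersal and Mutation}

Fix $m$ and $\tau_*$ as in Lemma~\ref{lem:era}. Constants may now
depend on $m$. In every row, form bricks from fields and eras. Place
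the boundaries and midpoints of fields halfway between sites.

Condition on the initial state and on all rare marks. A brick without
rare marks then carries a row system. Say that it \emph{fails} if it
starts with a secure field and violates the conclusion of
Lemma~\ref{lem:era}. By Lemma~\ref{lem:product}, on an enlarged
probability space, the failures are contained in an independent set of
\emph{faulty} bricks of density $\epsilon_0/2$. This set is
independent of the initial state and the rare marks.

Close a brick if it is faulty or contains a rare mark. Rare marks have
rate at most $4\kappa_*$ per site, and we take
$4\kappa_*NT\le\epsilon_0/2$. Bricks are then closed independently,
with a probability between $\epsilon_0/2$ and $\epsilon_0$. A brick on
level $0$ is a seed if the sprinkling writes in it one fixed pattern
of $H$'s and $1$'s that makes both fields secure. By induction, every
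wet brick starts with a secure field and does not fail. Call all other
bricks \emph{dry}.

In the space-time half-plane of each row, draw the following
\emph{fences}. Each wet brick gets a horizontal segment joining its
two midpoints at its final time. It also gets a vertical segment,
lasting its era, at the midpoint of each field that it shares with a
wet predecessor. A wet brick on level $0$ gets both vertical segments.
An \emph{enclosure} is a connected component of the complement of the
fences. By Lemma~\ref{lem:era}, a strain-2 line of descent never
touches a fence. It can change enclosures only along a distant arrow.

\begin{lemma}\label{lem:enclosure}
There are constants $\gamma>0$ and $\chi<\infty$, independent of
$\rho$, and a time $t_0=t_0(\rho)$, such that the diameter $D$ of the
enclosure of any point at a time at least $t_0$ satisfies
\[
\EE\bigl[(2D+1)^2e^{\gamma\sqrt D}\bigr]\le\chi .
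\]
Here $D=0$ for a point on a fence.
\end{lemma}

\begin{proof}
Translate space so that the point lies in a brick at position $0$ on
level $n$. Let $r$ be a large integer.

First suppose that $r\le n/2$. Divide the bricks of level $n-r$ within
$r/10$ of $0$ into $\lfloor\sqrt r\rfloor$ nearly equal runs. By (P1)
and (P4), each run contains a wet brick. By (P1) and (P2), one of
these wet bricks, $x$, spreads over the next $2r$ levels. Similarly,
some brick $y$ on level $n+r$, within $r/10$ of $0$, spreads backwards
over $2r$ levels. The probability that any of this fails is at most
$Ce^{-\beta\sqrt r}+C'e^{-\beta'n}$.

Paths move one unit per level. So on level $n+s$, the right-hand path
from $x$ is at or beyond $0.7r+s$, and the right-hand path into $y$ is
at or beyond $0.7r-s$. They meet, and this gives a wet path from $x$
to $y$ that passes to the right of our point. Another passes to its
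left. Their fences surround the point, so $D\le Cr$.

For $r>n/2$, take $y$ on level $20r$, within $2r$ of $0$, spreading
back to level $0$. In place of $x$, take two seeds that spread to
level $20r$, one on each side of $0$ at a distance between $6r$ and
$8r$. This fails with probability at most $C'e^{-\beta'r}$. The two
resulting wet paths, together with the line $t=0$, surround the point.

In both cases,
$\PP(D>Cr)\le Ce^{-\beta\sqrt r}+C'e^{-\beta'(n+r)}$. Choose $\gamma$
so that the first term makes a finite contribution to the expectation.
Then choose $t_0$ so that the second contributes at most $1$.
\end{proof}

We also need to know that different enclosures depend on different
bricks. Call a brick \emph{blocked} if it is closed, or if it lies on
level $0$ and is not a seed. Bricks are blocked independently. The
interior of a dry brick contains no fence, so it lies in a single
enclosure. Let $W(\cE)$ be the set of dry bricks lying in the
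enclosure $\cE$. These sets are disjoint, and they have two further
properties.

First, each brick of $W(\cE)$ is either blocked or has two dry
predecessors. These predecessors have no fence along their tops, so
they also belong to $W(\cE)$. Second, any possible fence segment that
meets $\cE$ is missing because its brick, or the relevant predecessor,
is dry. The segment is connected to the interior of that dry brick,
which therefore belongs to $W(\cE)$.

It follows that the blocked bricks of $W(\cE)$ alone force $\cE$ to be
free of fences. Connections within distinct enclosures thus occur
disjointly. We may apply the van den Berg--Kesten
inequality~\cite{bk}: under a product measure, the probability that
increasing events occur on disjoint finite sets of coordinates is at
most the product of their probabilities.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\xi_t(z)=2$, with $t>t_0$. Follow the line of descent
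backwards until it reaches time $t_0$ or a mutation mark. Let $\cE_0$
be the enclosure of $x_0=(z,t)$, and find the earliest visit of the
line to $\cE_0$. Unless this is where the line ends, it is the head
$y_0$ of a distant strain-2 arrow. The tail $x_1$ of that arrow lies
in another enclosure, $\cE_1$. Repeat with the earliest visit to
$\cE_1$, and continue.

We obtain \emph{distinct} enclosures $\cE_0,\dots,\cE_k$, for some
$k\ge0$, linked by $k$ distant arrows at decreasing times. For $j<k$,
the enclosure $\cE_j$ contains $x_j$ and $y_j$. The last one contains
$x_k$, and it either reaches time $t_0$ or contains a mutation mark
$y_k$.

We count such sequences with the Mecke formula~\cite{lastpenrose}. It
computes the expected number of tuples of Poisson points with a given
property by adding fixed points to the process and integrating over
their positions. Here the added marks close the bricks that contain
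the $y_j$. These bricks must be distinct, since they lie in distinct
enclosures. Closing them is the same as conditioning them to be
closed, which costs a factor of at most $2/\epsilon_0$ each. The van
den Berg--Kesten inequality then splits the probability into one
factor for each enclosure.

Write $x\leftrightarrow y$ if two points share an enclosure, and $t_x$
for the time of $x$. Let $\int dy$ sum over the sites in the row of
$x$ and integrate over times in $[t_0,t_x]$. Put
$\psi(s)=e^{-\gamma\sqrt{s-t_0}}$. If $x\leftrightarrow y$, then
$\psi(t_y)\le\psi(t_x)e^{\gamma\sqrt D}$. So
Lemma~\ref{lem:enclosure} gives
\begin{gather*}
\int\PP(x\leftrightarrow y)\,\psi(t_y)\,dy\le\chi\psi(t_x),\qquad
\int\PP(x\leftrightarrow y)\,dy\le\chi,\\
\PP(\text{the enclosure of $x$ reaches time }t_0)\le\chi\psi(t_x).
\end{gather*}
Distant strain-2 arrows arrive at each site at total rate
$\eta\tau_2$, whatever the value of $M$. Integrating from the last
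enclosure to the first,
\[
\PP(\xi_t(z)=2)\le\sum_{k\ge0}
\Bigl(\frac{2\chi\eta\tau_2}{\epsilon_0}\Bigr)^k
\Bigl(\chi\psi(t)+\frac{2\chi\mu}{\epsilon_0}\Bigr).
\]
The constant $\chi$ does not depend on $\kappa_*$, so we may take
$\kappa_*\le\epsilon_0/(4\chi)$. This proves Eq.~\eqref{eq:main} with
$K=4\chi/\epsilon_0$. Times $t\le t_0$ are absorbed into $C_\rho$.

By (P1) and (P4), a brick on a high level is wet with probability at
least $\theta/2$. It then ends with both hosts and strain 1 among its
$N$ sites. For a translation-invariant background, both densities are
thus at least $\theta/(2N)$ at large multiples of $T$. A consumer
stays unchanged for an era with probability at least
$e^{-(1+\kappa_*)T}$, which gives $p_*$. Hosts are also removed at a
bounded rate, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of the Corollary]
Declare faulty the finitely many bricks that contain the altered sites
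at the time of the alteration. This multiplies probabilities by at
most a constant. Take $t_0$ later than that time. The proof above
gives $\PP(\xi_t(z)=2)\le C'e^{-\gamma\sqrt t}$ for every $z$. By the
analogue of Eq.~\eqref{eq:chain} for strain-2 arrows, all descendants
lie in a box of $O(t^d)$ sites with probability tending to $1$.
Summing over that box shows that the probability of survival to time
$t$ tends to zero.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Fitness and Timescales}

Place a consumer of either strain at the same site, in the same
surroundings. The two have equal death rates, and the birth rate of
strain 2 is $\tau_2/\tau_1$ times that of strain 1. This is true
however large a neighborhood we specify. Starting from a product
measure containing hosts and both strains, with $\mu=0$, the frequency
of strain 2 initially rises. Nevertheless, under the hypotheses of
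Theorem~\ref{thm:main}, that frequency tends to zero. A notion of
fitness that compares instantaneous growth in matched environments
therefore ranks these strains in the wrong order.

When $\mu>0$, the bound $K\mu$ in Eq.~\eqref{eq:main} has the form
familiar from mutation--selection balance. In this regime, higher
transmissibility behaves like a deleterious allele, although the rules
attach no cost to it.

\subsection{Earlier Work}

Restraint in lattice host--pathogen models was found by simulation and
studied with moment closures~\cite{rand,haraguchi,rauch,aguiar,lionboots}.
Mixtures of local and long-distance transmission were examined by
Boots and Sasaki~\cite{boots}. Wild, Gardner and West~\cite{wild}
analyze the effect of limited dispersal on virulence when the patches
are given in advance. The question we address, and the explanation
through patches made by the residents, come from~\cite{sgb,stacey}. We
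know of no earlier proof, for a host--consumer particle system on a
homogeneous lattice, that a viable strain is excluded by one that
differs only in having a lower transmissibility.

The closest rigorous result is due to Foxall and
Lanchier~\cite{foxall}. In a one-dimensional nearest-neighbor model
with a single pathogen, they show that a sufficiently harmful pathogen
dies out at every infection rate. Their proof confines a lineage to an
interval without healthy hosts and gives it repeated chances to
collapse. Steps 2 and 3 of Lemma~\ref{lem:visits} are a finite-range
version of that idea. In our setting, consumers must also be able to
persist, and the outcome turns on which of two strains is present.

Other results provide useful contrasts. In the multitype contact
process with equal death rates, where the resource is empty space,
Neuhauser~\cite{neuhauser} proved that the larger birth rate wins.
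Persistence of a single pathogen has been proved when hosts regrow
spontaneously~\cite{dn91}, and for long-range infections that do not
harm the host~\cite{lanchierzhang}. Bethuelsen, Broman and
Mod\'ee~\cite{zombie} show that survival in a different single-strain
model is not monotone in the infection rate, on a graph built for the
purpose.

Among our tools, comparison with oriented percolation is
standard~\cite{durrett95}, as is the use of dry regions to prove
extinction~\cite{dn97}. Step 5 of Lemma~\ref{lem:stock} is the usual
passage from weak to strong persistence~\cite{freedman}.
Lemma~\ref{lem:product} applies the verification argument of
stochastic control to boundary conditions.

\subsection{Conclusions}

Our constants are not explicit, and the threshold $\tau_*$ depends on
$R$. The theorems compare two widely separated transmissibilities, so
they do not locate the value that a sequence of small mutations would
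reach. They also require local dispersal to follow one axis, so that a
single gap can stop an advance. On the nearest-neighbor square lattice
simulated in~\cite{stacey}, the gaps would have to form closed
circuits, and that case remains open.

Within these limits, the proposed mechanism is correct. On an infinite
lattice with no imposed patches and no tradeoff, a strain can win a
competition by reproducing more slowly.

{\small
\begin{thebibliography}{99}
\bibitem{hardin} G. Hardin, ``The tragedy of the commons,''
\emph{Science} \textbf{162} (1968), 1243--1248.
\bibitem{rand} D. A. Rand, M. Keeling and H. B. Wilson, ``Invasion,
stability and evolution to criticality in spatially extended,
artificial host--pathogen ecologies,'' \emph{Proc. R. Soc. Lond. B}
\textbf{259} (1995), 55--63.
\bibitem{haraguchi} Y. Haraguchi and A. Sasaki, ``The evolution of
parasite virulence and transmission rate in a spatially structured
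population,'' \emph{J. Theor. Biol.} \textbf{203} (2000), 85--96.
\bibitem{rauch} E. M. Rauch, H. Sayama and Y. Bar-Yam, ``Dynamics and
genealogy of strains in spatially extended host--pathogen models,''
\emph{J. Theor. Biol.} \textbf{221} (2003), 655--664.
\bibitem{stacey} B. C. Stacey, \emph{Multiscale Structure in
Eco-Evolutionary Dynamics} (2015), arXiv:1509.02958.
\bibitem{sgb} B. C. Stacey, A. Gros and Y. Bar-Yam, ``Eco-evolutionary
feedback in host--pathogen spatial dynamics,'' arXiv:1110.3845.
\bibitem{hkm} T. Hasegawa, N. Konno and N. Masuda, ``Numerical study
of a three-state host-parasite system on the square lattice,''
arXiv:1006.4428.
\bibitem{durrett84} R. Durrett, ``Oriented percolation in two
dimensions,'' \emph{Ann. Probab.} \textbf{12} (1984), 999--1040.
\bibitem{lastpenrose} G. Last and M. Penrose, \emph{Lectures on the
Poisson Process}, Cambridge University Press, 2017.
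\bibitem{bk} J. van den Berg and H. Kesten, ``Inequalities with
applications to percolation and reliability,'' \emph{J. Appl. Probab.}
\textbf{22} (1985), 556--569.
\bibitem{aguiar} M. A. M. de Aguiar, E. M. Rauch and Y. Bar-Yam,
``Invasion and extinction in the mean field approximation for a
spatial host-pathogen model,'' \emph{J. Stat. Phys.} \textbf{114}
(2004), 1417--1451.
\bibitem{lionboots} S. Lion and M. Boots, ``Are parasites `prudent' in
space?'' \emph{Ecol. Lett.} \textbf{13} (2010), 1245--1255.
\bibitem{boots} M. Boots and A. Sasaki, ``\,`Small worlds' and the
evolution of virulence: infection occurs locally and at a distance,''
\emph{Proc. R. Soc. Lond. B} \textbf{266} (1999), 1933--1938.
\bibitem{wild} G. Wild, A. Gardner and S. A. West, ``Adaptation and
the evolution of parasite virulence in a connected world,''
\emph{Nature} \textbf{459} (2009), 983--986.
\bibitem{foxall} E. Foxall and N. Lanchier, ``Generalized stacked
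contact process with variable host fitness,'' arXiv:1511.01184.
\bibitem{neuhauser} C. Neuhauser, ``Ergodic theorems for the multitype
contact process,'' \emph{Probab. Theory Related Fields} \textbf{91}
(1992), 467--506.
\bibitem{dn91} R. Durrett and C. Neuhauser, ``Epidemics with recovery
in $D=2$,'' \emph{Ann. Appl. Probab.} \textbf{1} (1991), 189--206.
\bibitem{lanchierzhang} N. Lanchier and Y. Zhang, ``Some rigorous
results for the stacked contact process,'' arXiv:1410.3842.
\bibitem{zombie} S. A. Bethuelsen, E. Broman and S. Mod\'ee, ``The
Zombie Infection Model,'' arXiv:2607.29409.
\bibitem{durrett95} R. Durrett, ``Ten lectures on particle systems,''
in \emph{Lecture Notes in Mathematics} \textbf{1608}, Springer, 1995,
97--201.
\bibitem{dn97} R. Durrett and C. Neuhauser, ``Coexistence results for
some competition models,'' \emph{Ann. Appl. Probab.} \textbf{7}
(1997), 10--45.
\bibitem{freedman} H. I. Freedman and P. Moson, ``Persistence
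definitions and their connections,'' \emph{Proc. Amer. Math. Soc.}
\textbf{109} (1990), 1025--1033.
\end{thebibliography}}

\end{document}
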